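\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator*{\esslimsup}{ess\,lim\,sup}

\title{A Short Proof of Exact Policy Recovery for Mean-Variance Portfolio Selection with Markov Regime Switching and No-Shorting Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Li and Zhang (2026) consider mean-variance portfolio selection without shorting in a regime-switching market, using Gaussian exploration with covariance proportional to the squared distance of wealth from the Lagrange multiplier. Their main theorem identifies the value function, characterizes it as a viscosity solution, and states that the optimal Gaussian mean solves the original problem. We give a short, self-contained proof, for bounded coefficients, uniformly nondegenerate volatility and square-integrable controls. Both control problems are solved by one application of the classical It\^o formula, stopped when wealth reaches the multiplier. Viscosity uniqueness follows by comparison with explicit solutions of degree slightly above and below two. It holds among all continuous functions with two-sided quadratic growth, which include the piecewise quadratic functions treated in the original proof. The viscosity inequalities are pointwise for coefficients continuous in time, and are read through essential limits otherwise. An example shows that, under the usual envelope definition of viscosity solutions, the lower growth bound cannot simply be dropped.
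\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Mean-variance portfolio selection, No-shorting, Markov regime switching, Gaussian exploration, Viscosity solution}

\section{Introduction.}\label{sec1}

The portfolio model of \citet{markowitz} was cast in continuous time as a stochastic linear-quadratic (LQ) problem by \citet{zhouli}, and \citet{zhouyin} let its coefficients switch between market regimes. When short sales are forbidden, the value function consists of two quadratic pieces, and its second derivative in general jumps where they meet. The classical verification theorem then does not apply as it stands.

There are two established ways around this. \citet{lizhoulim} used two Riccati equations and verification for viscosity solutions. \citet{huzhou} separated the positive and negative parts of the state by Tanaka's formula and solved two stochastic Riccati equations; see \citet{cs} for semimartingale markets. \citet{hsx} extended the second method to regime switching by means of coupled Riccati systems and It\^o's formula for Markov chains. Their framework is much more general than ours and contains an LQ problem with the same generator as the exploratory problem below.

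In reinforcement learning, \citet{wangzhou} introduced randomized policies for the mean-variance problem, and \citet{dai} recovered Merton's strategy as the mean of an optimal Gaussian policy. \citet{lwz} obtained such a recovery result under no-shorting constraints by constraining only the mean, and \citet{wu} added running costs. Theorem 3.1 of \citet{zlz}, the subject of this paper, is the regime-switching version.

The last three papers all argue through the Hamilton--Jacobi--Bellman (HJB) equation. The hard part of this route is uniqueness, because an unbounded control enters the diffusion and the Hamiltonian takes the value $-\infty$; see \citet{dalioley} for comparison theorems in such settings. \citet{lwz} refer to the general theory in \citet{yongzhou}, and \citet{wu} assume dynamic programming and comparison conditions. \citet{zlz} name no uniqueness class in their statement, and their proof establishes uniqueness among piecewise quadratic functions with positive $C^1$ coefficients. That proof does not compare the candidate with the cost of an arbitrary policy, and it takes the solution of the original problem from \citet{hsx}.

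This paper contributes the following.
\begin{itemize}
\item We solve the exploratory and the original problem together, over square-integrable controls, by one stopped It\^o identity for the square of the state. The argument uses no HJB or Riccati equation, no Tanaka formula and no stochastic calculus for the chain.
\item We prove viscosity uniqueness by one maximum argument, without doubling of variables. It covers every continuous solution with two-sided quadratic growth, and hence the class considered by \citet{zlz}. We claim no uniqueness without a growth condition; under the envelope definition of viscosity solutions, we show that such a claim is false.
\end{itemize}

The formulas for the value and the policy are those of \citet{zlz}, and the ingredients of the proof have precedents. Freezing the path of an independent chain is used, for instance, by \citet{enz}. Power solutions go back to \citet{merton}; see \citet{hsx25} for general homogeneous systems. Comparison with smooth barriers and penalization in time are standard \citep{cil}. Our check at the interface is a shortened form of those in \citet{lizhoulim} and \citet{zlz}. The simplification comes from stopping at the interface and from using the exponent as the perturbation parameter.

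Section \ref{sec2} sets up the problems. Section \ref{sec3} states and proves the theorem. Section \ref{sec4} examines the role of time regularity and growth in its viscosity statement, and Section \ref{sec5} concludes.

\section{Problem Formulation and Preliminaries.}\label{sec2}

\subsection{The Target Problem and the Auxiliary Problem.}

Let $W$ be an $m$-dimensional Brownian motion and $\alpha$ an independent Markov chain on $\M=\{1,\dots,L\}$ with generator $Q=(q_{ij})$. Let $(\mathcal F_s)_{s\le T}$ be the augmented filtration they generate. The following are bounded measurable functions of $(t,i)\in[0,T]\times\M$:
\begin{itemize}
\item the excess return $B=b-r\mathbf 1\in\R^m$;
\item the volatility $\sigma\in\R^{m\times m}$, with $\sigma\sigma^\top\ge\delta I_m$ for some $\delta>0$;
\item the symmetric positive semidefinite exploration matrix $\Psi\in\R^{m\times m}$.
\end{itemize}
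Put $\rho=\sigma^{-1}B$ and $\gamma=\operatorname{tr}(\Psi\sigma\sigma^\top)\ge0$. \citet{zlz} also assume that $B>0$ and that $\Psi$ is continuous and positive definite.

Fix the multiplier $w$ and the target mean $z$. For discounted wealth $x_s$, write $Y_s=x_s-w$. We start at time $t$ from $Y_t=y=x-w$ and $\alpha_t=i$, and evaluate coefficients along a trajectory at $(s,\alpha_s)$. A control is an $\R^m_+$-valued progressively measurable process $a$ with $\E\int_t^T|a_s|^2ds<\infty$. A feedback law is admissible if it generates such a process. Both problems minimize
\[
\E[Y_T^2]-(w-z)^2 .
\]
In the \emph{target problem}, $a$ is the portfolio and $dY_s=a_s^\top B\,ds+a_s^\top\sigma\,dW_s$. In the \emph{auxiliary problem}, $a_s$ is the mean of the policy $\mathcal N(a_s,\Psi Y_s^2)$, and the exploratory dynamics are
\[
dY_s=a_s^\top B\,ds+\sum_{l=1}^m\Big((\sigma^\top a_s)_l^2+(\sigma^\top\Psi\sigma)_{ll}\,Y_s^2\Big)^{1/2}dW^l_s .
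\]
For a given control these coefficients are Lipschitz in the state. Hence in both problems
\begin{equation}\label{dyn}
dY_s=a_s^\top B\,ds+v_s^\top dW_s,\qquad |v_s|^2=|\sigma^\top a_s|^2+\gamma Y_s^2,\qquad \E\sup_{t\le s\le T}Y_s^2<\infty,
\end{equation}
where $\gamma$ is replaced by $0$ in the target problem.

\subsection{The HJB Equation.}

Define
\begin{gather*}
H(t,i,\xi,A)=\inf_{a\in\R^m_+}\Big\{\xi\,a^\top B+\tfrac12A|\sigma^\top a|^2\Big\}\in[-\infty,0],\\
\lambda^\pm(t,i)=\min_{\mu\in\R^m_+}\big\{|\sigma^\top\mu|^2\pm2\mu^\top B\big\}.
\end{gather*}
By strict convexity the last minimum has a unique minimizer $\mu^\pm(t,i)$, and $\lambda^\pm\le0$ gives $|\mu^\pm|\le2|B|/\delta$. Being unique and bounded, $\mu^\pm$ depends continuously on $(B,\sigma)$, and so does $\lambda^\pm$. For $A>0$ and $\pm\xi\ge0$,
\begin{equation}\label{scale}
H(t,i,\xi,A)=\frac{\lambda^\pm\xi^2}{2A},\qquad\text{attained only at } a=\frac{|\xi|}{A}\,\mu^\pm .
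\end{equation}
This is clear for $\xi=0$; otherwise substitute $a=|\xi|\mu/A$.

Write $QU(t,y,i)=\sum_jq_{ij}U(t,y,j)$. After the shift $y=x-w$ and the addition of the constant $(w-z)^2$, the HJB equation (3.7) of \citet{zlz} reads
\begin{equation}\label{hjb}
\cL U+QU=0,\quad U(T,y,i)=y^2,\qquad\text{where }\ \cL\varphi=\varphi_t+H(t,i,\varphi_y,\varphi_{yy})+\tfrac12\gamma y^2\varphi_{yy}.
\end{equation}
A continuous function $U$ on $[0,T]\times\R\times\M$ with these terminal values is a \emph{viscosity solution} if the following holds. Whenever $\chi\in\{1,-1\}$, $i\in\M$, $\varphi$ is $C^{1,2}$ near $(t_0,y_0)\in(0,T)\times\R$, and $\chi\,(U(\cdot,\cdot,i)-\varphi)$ has a local maximum at $(t_0,y_0)$, we have
\begin{equation}\label{visc}
\chi\,(\cL\varphi+QU)(t_0,y_0,i)\ge0 .
\end{equation}
Here $\chi=1$ gives the subsolution condition and $\chi=-1$ the supersolution condition.

For a discontinuous Hamiltonian one usually takes semicontinuous envelopes \citep[Section 9]{cil}. With continuous coefficients, $H$ is upper semicontinuous, and its lower envelope equals $H$ for $A>0$ and $-\infty$ for $A\le0$. So the envelope definition imposes the supersolution condition only when $\varphi_{yy}(t_0,y_0)>0$. We call solutions in this weaker sense \emph{relaxed}. We prove existence in the stronger sense and uniqueness in the weaker one, so the theorem holds under either convention.

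Uniqueness refers to the growth condition
\begin{equation}\label{growth}
c\,y^2-C\le U(t,y,i)\le C(1+y^2)\quad\text{for all }(t,y,i),\text{ with some constants }c,C>0 .
\end{equation}
The competitors in the proof of \citet{zlz} equal $\widehat P^\pm(t,i)y^2$ for $\pm y\ge0$, with $\widehat P^\pm(\cdot,i)\in C^1([0,T])$ positive. All of them satisfy \eqref{growth}.

\section{Explicit Solutions of the Two Problems.}\label{sec3}

For $p>1$ set
\begin{gather*}
\kappa_p^\pm=\frac{p}{2(p-1)}\,\lambda^\pm+\frac{p(p-1)}2\,\gamma,\qquad
P_p^\pm(t,i)=\E\Big[\exp\Big(\int_t^T\kappa_p^\pm(s,\alpha_s)\,ds\Big)\,\Big|\,\alpha_t=i\Big],\\
V_p(t,y,i)=P_p^\pm(t,i)\,|y|^p\quad\text{for }\pm y\ge0 .
\end{gather*}
Each $P_p^\pm$ lies between two positive constants and depends continuously on $p$. By the Feynman--Kac formula for finite chains, it is Lipschitz in $t$ and solves $\partial_tP+\kappa_p^\pm P+QP=0$. Together with \eqref{scale}, this gives
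\begin{equation}\label{power}
\cL V_p+QV_p=\big(\partial_tP_p^\pm+\kappa_p^\pm P_p^\pm+QP_p^\pm\big)|y|^p=0\qquad\text{for }\pm y>0 .
\end{equation}
This holds for almost every $t$, and classically if the coefficients are continuous.

We write $V=V_2$. Since $\kappa_2^\pm=\lambda^\pm+\gamma$, the candidates of \citet{zlz} are
\[
\tilde V(t,x,i;w)=V(t,x-w,i)-(w-z)^2,\qquad
a^*(t,x,i;w)=\begin{cases}-(x-w)\,\mu^-(t,i),&x<w,\\ (x-w)\,\mu^+(t,i),&x\ge w.\end{cases}
\]

\begin{theorem}\label{main}
Under the assumptions of Section \ref{sec2}, the following hold.
\begin{enumerate}
\item[(i)] The auxiliary problem has value function $\tilde V$, and its optimal policy is
\[
\pi^*(t,x,i;w)=\mathcal N\big(a^*(t,x,i;w),\,\Psi(t,i)(x-w)^2\big).
\]
\item[(ii)] The mean $a^*$ is the optimal feedback of the target problem. In both problems the optimal control is unique up to $ds\otimes d\mathbb P$-null sets.
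\item[(iii)] If $B$, $\sigma$ and $\Psi$ are continuous in $t$, then $V$ is a viscosity solution of \eqref{hjb}, and it is the only one, relaxed or not, that satisfies \eqref{growth}.
\end{enumerate}
\end{theorem}

Time regularity is also used in the proof of \citet{zlz}, which treats $P_2^\pm$ as $C^1$ functions. Proposition \ref{meas} gives the form of (iii) for merely measurable coefficients.

\begin{proof}
There are three independent steps.

\medskip
\noindent{\it 1. Optimality in both problems.} We argue from \eqref{dyn}, so that $\gamma=0$ covers the target problem. Let $y\ne0$, let $\pm$ be its sign, and set
\[
\tau=\inf\{s\ge t:Y_s=0\}\wedge T,\qquad K_s=\exp\Big(\int_s^T(\lambda^\pm+\gamma)(u,\alpha_u)\,du\Big).
\]
Enlarge each $\mathcal F_s$ by the whole path of $\alpha$. By independence $W$ remains a Brownian motion, and the bounded, absolutely continuous process $K$ becomes adapted. It\^o's formula gives
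\begin{equation}\label{ito}
d(K_sY_s^2)=K_s\Delta_s\,ds+2K_sY_sv_s^\top dW_s,\qquad \Delta_s=|\sigma^\top a_s|^2+2Y_sa_s^\top B-\lambda^\pm Y_s^2 .
\end{equation}
The stochastic integral is a martingale, because $\sup_s|Y_s|\,(\int_t^T|v_s|^2ds)^{1/2}$ is integrable. Before $\tau$ the state has the sign of $y$. Thus \eqref{scale} with $(\xi,A)=(2Y_s,2)$ shows that $\Delta_s\ge0$ for $s<\tau$, with equality exactly when $a_s=|Y_s|\mu^\pm$. Moreover $Y_T^2\ge K_\tau Y_\tau^2$, since either $Y_\tau=0$ or $\tau=T$. As $\E[K_t]\,y^2=V(t,y,i)$,
\begin{equation}\label{bound}
\E[Y_T^2]\ \ge\ \E[K_\tau Y_\tau^2]\ =\ V(t,y,i)+\E\int_t^\tau K_s\Delta_s\,ds\ \ge\ V(t,y,i).
\end{equation}

If $a$ follows the feedback $a^*$ before $\tau$, then $|a_s|+|v_s|\le C|Y_s|$ there. In that case $Y/y$ is a stochastic exponential with bounded coefficients on $[t,\tau]$, so $Y_\tau\neq0$ and $\tau=T$. Therefore equality holds throughout \eqref{bound} if and only if $a$ follows $a^*$ almost everywhere on $[t,T]$. This feedback is admissible, because it is Lipschitz in the state and vanishes at $x=w$.

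For $y=0$, the feedback $a^*$ keeps $Y\equiv0$, which is optimal. Under any control the drift of $Y^2$ is at least $|\sigma^\top a+Y\rho|^2-|\rho|^2Y^2\ge-CY^2$, so $e^{Cs}\E[Y_s^2]$ is nondecreasing. Hence $\E[Y_T^2]=0$ forces $Y\equiv0$, and then $v=0$ and $a=0$. Since $a^*$ does not involve $\gamma$, this proves (i) and (ii).

\medskip
\noindent{\it 2. The viscosity property.} For $y_0\ne0$, inequality \eqref{visc} follows from \eqref{power}, because $V$ is $C^{1,2}$ there and $\cL\varphi$ is nondecreasing in $\varphi_{yy}$. For $y_0=0$, the bounds $0\le V\le Cy^2$ give $\varphi_t=\varphi_y=QV=0$ at the contact point, so
\[
\cL\varphi+QV=H(t_0,i,0,\varphi_{yy})\le0 .
\]
This settles $\chi=-1$. If $\chi=1$, then $V\ge0$ implies $\varphi_{yy}\ge0$, and the expression equals $0$.

\medskip
\noindent{\it 3. Uniqueness.} Let $U$ be a relaxed solution satisfying \eqref{growth}. Fix $\varepsilon>0$ and $p>1$ with $p\ne2$, and let $\chi$ be the sign of $p-2$. By \eqref{growth}, $\chi(U-V_p)\to-\infty$ as $|y|\to\infty$, uniformly in $(t,i)$. So
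\[
D=\chi\,(U-V_p)-\varepsilon/t
\]
attains its maximum over $(0,T]\times\R\times\M$ at some point $(t_0,y_0,i)$.

Suppose that $t_0<T$. Put $\psi=V_p(\cdot,\cdot,i)$ if $y_0\ne0$, and $\psi=y^2$ if $y_0=0$. In the second case $\chi(\psi-V_p)\ge0$ for small $|y|$, with equality at $y=0$. In both cases, therefore, $\chi(U(\cdot,\cdot,i)-\varphi)$ has a local maximum at $(t_0,y_0)$ for the test function $\varphi=\psi+\chi\varepsilon/t$. At that point $\varphi_{yy}>0$. Also $\cL\psi=-QV_p$ there, by \eqref{power} if $y_0\neq0$ and because both sides vanish if $y_0=0$. Now \eqref{visc} yields the contradiction
\begin{equation}\label{contra}
0\le\chi\,(\cL\varphi+QU)(t_0,y_0,i)=-\frac{\varepsilon}{t_0^2}+\sum_{j\ne i}q_{ij}\big(D(t_0,y_0,j)-D(t_0,y_0,i)\big)<0 .
\end{equation}

Hence $t_0=T$, and Young's inequality gives $D\le\chi(y_0^2-|y_0|^p)\le|p-2|/2$ everywhere. Letting $\varepsilon\downarrow0$, we get $\chi(U-V_p)\le|p-2|/2$. Now $p\downarrow2$ gives $U\le V$, and $p\uparrow2$ gives $U\ge V$. This holds for $t>0$, and by continuity for $t=0$.
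\end{proof}

\begin{remark}
Identity \eqref{ito} explains the recovery. Exploration adds $\gamma Y^2$ to the drift of $Y^2$, and the weight $K$ absorbs this term. The loss $\Delta$ is then the same function of state and control in both problems, so for each $w$ they have the same optimal feedback.
\end{remark}

\section{The Scope of the Viscosity Statement.}\label{sec4}

Nothing in this section is used in the proof of Theorem \ref{main}.

\subsection{Measurable Coefficients.}

For measurable coefficients the pointwise inequality \eqref{visc} can fail, since changing $B$ at one instant can change the equation but does not change $V$. In the spirit of \citet{ishii} and \citet{ccks}, we then use essential limits. We allow test functions for which $\varphi,\varphi_y,\varphi_{yy}$ are continuous and each $\varphi(\cdot,y)$ is absolutely continuous, and we replace \eqref{visc} by
\begin{equation}\label{ess}
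\esslimsup_{t\to t_0}\ \chi\,(\cL\varphi+QU)(t,y_0,i)\ge0 .
\end{equation}

\begin{proposition}\label{meas}
With this definition, the conclusion of Theorem \ref{main}(iii) holds for the bounded measurable coefficients of Section \ref{sec2}.
\end{proposition}

\begin{proof}
In Step 3, the equality in \eqref{contra} holds with $t$ in place of $t_0$ for almost every $t$. Its right-hand side is continuous in $t$ and negative at $t_0$, contradicting \eqref{ess}. So the uniqueness proof stands.

For existence, let $\chi(V(\cdot,\cdot,i)-\varphi)$ have a local maximum at $(t_0,y_0)$. Absolute continuity gives $\esslimsup_{t\to t_0}\chi(\varphi_t-V_t)(t,y_0,i)\ge0$. It thus suffices to show that, at $(t,y_0,i)$ for almost every $t$,
\[
\chi\,(\cL\varphi+QV)\ge\chi\,(\varphi_t-V_t)+o(1)\qquad\text{as }t\to t_0 .
\]
If $y_0\ne0$, then $\varphi_y=V_y+o(1)$ and $\chi(\varphi_{yy}-V_{yy})\ge o(1)$, with $V_{yy}$ bounded away from zero. The claim follows from \eqref{power}, because $H$ is nondecreasing in $A$ and, by \eqref{scale}, continuous in $(\xi,A)$ on $\{A>0\}$ uniformly in $t$. If $y_0=0$, then $V_t=0$ and $\cL\varphi+QV=\varphi_t+H$. For $\chi=-1$ use $H\le0$. For $\chi=1$ we have $\varphi_y(t_0,0)=0$ and $\varphi_{yy}(t_0,0)\ge2P_2^+(t_0,i)>0$, so $H=o(1)$ by \eqref{scale}.
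\end{proof}

\subsection{The Need for a Growth Condition.}

The coefficients in the next example satisfy all the assumptions of \citet{zlz}.

\begin{proposition}\label{example}
Let $m=1$, $B=\sigma=1$ and $\Psi=2$ in every regime. Then \eqref{hjb} has a relaxed viscosity solution $U\ne V$ with $0\le U\le V$.
\end{proposition}

\begin{proof}
Here $V=e^{2(T-t)}y^2$ for $y\ge0$, and $H=0$ when $\xi,A\ge0$. All functions below are independent of the regime, so the coupling term vanishes.

Put $R(t)=1/(T-t)$. Let $g(t,y)$ be the probability that the solution of $dS_s=4S_s\,ds+\sqrt2\,S_s\,dW_s$, $S_t=y>0$, stays strictly below $R$ on $[t,T)$. Then $g=0$ for $y\ge R(t)$, and $g\to1$ as $t\uparrow T$, uniformly for bounded $y$. In the variable $\log y$, this is the survival probability of a Brownian motion with constant drift below a smooth curve. By interior and boundary regularity for the heat equation, $g$ is smooth on $\{t<T,\ 0<y\le R(t)\}$ and solves $g_t+4yg_y+y^2g_{yy}=0$ there, with $g_t$ and $yg_y$ bounded for $t$ away from $T$. Thus $h=2e^{2(T-t)}g$ solves $h_t+(y^2h)_{yy}=0$ on the same set. Define
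\[
U(t,y)=\int_0^y(y-\eta)\,h(t,\eta)\,d\eta\quad\text{for }y>0,\ t<T,\qquad U=V\quad\text{elsewhere}.
\]
Then $U$ is continuous and $0\le U\le V$. It is affine in $y$ for $y\ge R(t)$, so $U\neq V$.

Step 2 applies unchanged at points with $y_0\le0$. For $y>0$ and $t<T$, the function $U$ is $C^{1,2}$, with $U_y\ge0$ and $U_{yy}=h\ge0$. Differentiating under the integral and integrating by parts, we find
\[
\cL U=U_t+y^2U_{yy}=-\big(y-R(t)\big)^+R(t)^2\,h_y\big(t,R(t)-\big)\ge0,
\]
where the sign follows from $h\ge0=h(t,R(t))$. So $U$ is a subsolution. If a test function with $\varphi_{yy}>0$ touches $U$ from below at such a point, then $h\ge\varphi_{yy}>0$ there. Hence $y<R(t)$ and $\cL\varphi\le\cL U=0$.
\end{proof}

This example concerns the envelope definition. We do not decide whether \eqref{growth} can be removed under the unrelaxed definition; the proof of \citet{zlz} does not consider such competitors either.

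\section{Conclusions.}\label{sec5}

For bounded coefficients, uniformly nondegenerate volatility and square-integrable controls, the recovery theorem of \citet{zlz} rests on two observations. First, the state keeps its sign until it reaches zero, and the cost after that time is nonnegative, so verification needs only one quadratic piece. Second, the HJB equation has explicit solutions of every degree $p>1$, and these enclose any solution with two-sided quadratic growth as $p\to2$. The constraint set entered only as a closed convex cone, so Theorem \ref{main} and its proof remain valid with any such cone in place of $\R^m_+$.

\end{document}
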